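# Model complexities of Gaussian kernel networks under changes of width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least number of Gaussian kernel units, centered in the Boolean cube, that suffices for a given binary classification is studied as a function of the kernel width. For every width, a classifier of $d$ variables is constructed that needs at most $d$ units of this width but $2^{\Omega(d/\ln d)}$ units of any other width. No restrictions are put on output weights. The gap persists between widths so close that the corresponding variational norms are asymptotically equal. When $q$ other widths are combined in one network, $2^{\Omega(d/(q\ln d))}$ units are still needed. This exponent is optimal up to logarithmic factors.

*Keywords:* Shallow networks; Model complexity; Gaussian kernel units; Kernel width; Variational norms; Polynomial threshold functions

## 1. Introduction

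A Gaussian kernel classifier, such as a Support Vector Machine, is a shallow network whose units share one width and are centered at the points to be classified. On a finite domain, every classification can be realized with every width. The width may nevertheless affect the model complexity, i.e., the number of units.

Known results on the Boolean cube $\{0,1\}^d$ give little indication of such an effect. Bengio et al. [2] proved that parity requires at least $2^{d-1}$ units, whatever the width. Kůrková and Sanguineti [1] proved that its variation with respect to these units exceeds $2^{d/2}$, again for every width. Kůrková and Kainen [3] compared fixed and variable widths for real-valued functions on $\mathbb R^d$. Their uniqueness results do not restrict classifiers, for which only the signs of outputs are prescribed.

The closest earlier work belongs to circuit complexity, because a Gaussian kernel classifier on the cube is essentially the sign of a multilinear polynomial on $\{1,\beta\}^d$, with $\beta$ determined by the width. Krause and Pudlák [5] found a function whose sign representations need polynomially many monomials on $\{0,1\}^d$ but exponentially many on $\{-1,1\}^d$. Neither domain corresponds to a Gaussian. Basu et al. [4] remarked that the effect of the two-point domain on sparsity is unclear, and settled the case of parity. Hansen and Podolskii [6] studied general two-point domains, allowing high powers of variables. In that setting, the positive domains all have the same power. We know of no earlier superpolynomial gap between two widths.

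Here we ask: *can a classification be easy for one width and intractable for all the others?* We show that it can. Write the units as $e^{-a\|x-u\|^2}$. For every $a>0$, we construct classifiers $f_d$ computable by $d$ units with parameter $a$. Every network for $f_d$ that uses $q$ parameter values, all at distance at least $\delta\in(0,1]$ from $a$, has at least

$$\frac12\exp\Big(\frac{c\,d}{q\ln(d/\delta)}\Big)$$

units, where $c>0$ depends only on $a$. We also show that any $q$ widths simulate any given one with overhead at most $q(eq)^{d/q}$.

The classifier compares an integer $t$, encoded in some of the inputs, with a sum of $O(\ln d)$ exponentials of very different sizes. We convert a small network computing it into a polynomial in $t$ of low degree, which has a root near this sum. If the width is wrong, the number of nearby roots must grow geometrically from one scale to the next, until it exceeds the degree. The conversion adapts a construction of Sherstov [7] and uses random restrictions in the spirit of Krause and Pudlák [8]. The main new step is the growth estimate.

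Section 2 fixes notation, and Section 3 gives upper bounds on the effects of a change of width. Sections 4–6 develop the tools for the lower bound. Section 7 contains the main theorem and its consequences, which are discussed in Section 8.

## 2. Preliminaries

For $b>0$ and $u\in\{0,1\}^d$, let $\varphi_{b,u}(x):=e^{-b\|x-u\|^2}$ be the Gaussian unit on $\{0,1\}^d$ with center $u$ and width $1/b$. As in [1], the dictionary of these $2^d$ units is denoted by $K_d^b$. It is a basis of the space of real functions on the cube, since it is a tensor power of the basis $(1,e^{-b}),(e^{-b},1)$. The *variation* $\|f\|_{K_d^b}$ is the sum of the absolute values of the coefficients of $f$ in this basis.

Let $\operatorname{sgn}(t):=1$ for $t\ge0$ and $\operatorname{sgn}(t):=-1$ otherwise. For a finite nonempty $W\subset(0,\infty)$ and $f:\{0,1\}^d\to\{-1,1\}$, we denote by $N_W(f)$ the least $n$ such that

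$$f=\operatorname{sgn}\Big(v_0+\sum_{i=1}^n v_i\varphi_{b_i,u_i}\Big)\quad\text{for some } v_i\in\mathbb R,\ b_i\in W,\ u_i\in\{0,1\}^d .$$

We abbreviate $N_{\{b\}}$ to $N_b$. Clearly $N_b(f)\le2^d$.

From Section 4 on, we replace the coordinate value $0$ by $-1$ in both inputs and centers. The units then become

$$\varphi_{b,u}(x)=e^{-bd/2}e^{(b/2)u\cdot x},\qquad x,u\in\{-1,1\}^d. \tag{1}$$

For a function $A$ on a finite set, $\|A\|$ denotes the *maximum norm*. On $\{-1,1\}^k$ we use the parities $\chi_S(x):=\prod_{i\in S}x_i$ and the Fourier coefficients $\hat A(S):=2^{-k}\sum_xA(x)\chi_S(x)$. The *degree* of $A$ is its degree as a multilinear polynomial, i.e., the largest $|S|$ with $\hat A(S)\neq0$.

We use the following case of the Chernoff–Hoeffding Bound [11]: the probability of fewer than $n/4$ heads in $n$ fair coin tosses is at most $e^{-n/8}$.

## 3. Upper bounds on the effects of a change of width

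We first show that variation depends on the width only mildly.

**Proposition 3.1.** *For all $a,b>0$ and every $f:\{0,1\}^d\to\mathbb R$,*

$$\|f\|_{K_d^b}\le\Big(1+\frac{|e^{-a}-e^{-b}|}{1-e^{-b}}\Big)^d\|f\|_{K_d^a}.$$

**Proof.** Put $\tau:=(e^{-a}-e^{-b})/(1-e^{-2b})$. Then

$$(1,e^{-a})=(1-\tau e^{-b})(1,e^{-b})+\tau(e^{-b},1),$$

and the absolute values of the two coefficients sum to at most $1+(1+e^{-b})|\tau|$. Taking tensor products proves the bound for each $\varphi_{a,u}$. The triangle inequality extends it to $f$. □

The next proposition bounds the number of units needed to replace one width by several others.

**Proposition 3.2.** *Let $a>0$ and let $W\subset(0,\infty)$ have $q$ elements. Then for every $f:\{0,1\}^d\to\{-1,1\}$,*

$$N_W(f)\le q(eq)^{d/q}N_a(f).$$

**Proof.** Let $j:=\lfloor d/q\rfloor$. Consider functions $\sum_{b\in W}\pi_b(r)e^{-br}$, where the $\pi_b$ are polynomials of degree at most $j$. By Rolle's Theorem and induction, such a function has fewer than $q(j+1)$ real zeros unless all $\pi_b$ vanish. As $q(j+1)\ge d+1$, one of these functions interpolates $e^{-ar}$ at $r=0,\dots,d$. Hence

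$$\varphi_{a,u}(x)=\sum_{b\in W}\pi_b(\|x-u\|^2)\,\varphi_{b,u}(x).$$

On the cube, $\|x-u\|^2$ is affine in $x$. The product of $\varphi_{b,u}$ with a function of the variables in a set $S$ is a linear combination of units $\varphi_{b,v}$ whose centers agree with $u$ outside $S$. So only centers within Hamming distance $j$ of $u$ are needed. Their number is

$$\sum_{i\le j}\binom di\le q^{d/q}(1+1/q)^d\le(eq)^{d/q}.\qquad\square$$

## 4. Sparse sums of exponentials

In this section we derive the two properties of small networks on which the lower bound rests. For a finite $\Theta\subset\mathbb R$, an *$(s,\Theta)$-sum* on $\{-1,1\}^k$ is a linear combination of at most $s$ functions $e^{\lambda\cdot x}$ with $\lambda\in\Theta^k$. We put

$$h:=|\Theta|\ln s .$$

The first lemma uses a familiar elimination of the most frequent factor. It is related to low-support concentration arguments in identity testing [9].

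**Lemma 4.1.** *Let $A\ne0$ be an $(s,\Theta)$-sum on $\{-1,1\}^k$.*

(i) *There is a set $S$ with $|S|\le h$ and $|\hat A(S)|\ge6^{-k}\|A\|$.*

(ii) *If $|\tanh\theta|\ge\gamma>0$ for all $\theta\in\Theta$, then there is a set $S$ with $|S|\ge k-h$ and $|\hat A(S)|\ge(\gamma/6)^k\|A\|$.*

**Proof.** Every function $B$ can be written as $E_iB+x_iO_iB$, where $E_iB$ and $O_iB$ do not depend on $x_i$. Let $\Delta_{i,\theta}:=O_i-(\tanh\theta)E_i$. Each of these three operators maps $e^{\lambda\cdot x}$ to a multiple of the corresponding exponential in the remaining variables. Moreover, $\Delta_{i,\theta}$ annihilates it when $\lambda_i=\theta$. From $\|B\|\le\|E_iB\|+\|O_iB\|$ we get

$$\|B\|\le3\max\{\|E_iB\|,\|\Delta_{i,\theta}B\|\},$$

and, when $|\tanh\theta|\ge\gamma$,

$$\|B\|\le(3/\gamma)\max\{\|O_iB\|,\|\Delta_{i,\theta}B\|\}.$$

To prove (i), start with $A$ and eliminate the variables in turn. At step $i$, let $\theta$ be the most frequent value of $\lambda_i$ among the surviving terms. Apply whichever of $E_i$ and $\Delta_{i,\theta}$ gives the larger norm. The final result is a number of absolute value at least $3^{-k}\|A\|>0$.

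Let $J$ be the set of steps at which $\Delta_{i,\theta}$ was applied. Each of these steps removes at least a fraction $1/|\Theta|$ of the terms, and some term survives to the end. So $s(1-1/|\Theta|)^{|J|}\ge1$, whence $|J|\le h$. The final number is a combination of the at most $2^k$ values $\hat A(S)$ with $S\subseteq J$, with coefficients in $[-1,1]$. This proves (i).

For (ii), use $O_i$ in place of $E_i$. The sets $S$ that occur then contain the complement of $J$. □

For $a>0$ and $x\in\{-1,1\}^k$, define

$$\sigma(x):=\frac1k\sum_{i=1}^kx_i,\qquad Q:=e^{ak},\qquad P(x):=Q^{\sigma(x)}=e^{a(x_1+\dots+x_k)}. \tag{2}$$

**Proposition 4.2.** *Let $k\ge2$ and $h<k/8$.*

(i) *Let $A$ have degree at most $3k/4$, let $B$ be an $(s,\Theta)$-sum, and let $|\tanh(a+\theta)|\ge\gamma>0$ for all $\theta\in\Theta$. Then*
$$\|A+PB\|\ge(\gamma/6)^k\|PB\|.$$

(ii) *Let $A\neq0$ be an $(s,\Theta)$-sum of degree at most $3k/4$. Then there are points $x^+,x^-$ such that*
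$$|A(x^\pm)|\ge24^{-k}\|A\|\quad\text{and}\quad\sigma(x^+)-\sigma(x^-)>1/4. \tag{3}$$

**Proof.** (i) We may assume $B\neq0$. Apply Lemma 4.1(ii) to the $(s,a+\Theta)$-sum $PB$. The resulting set $S$ has more than $3k/4$ elements, so $\hat A(S)=0$. Hence $\|A+PB\|\ge|\widehat{PB}(S)|\ge(\gamma/6)^k\|PB\|$.

(ii) Let $|x|$ be the number of coordinates of $x$ equal to $1$. Among the points with $|A(x)|\ge24^{-k}\|A\|$, choose $x^-$ so that $j_0:=|x^-|$ is minimal. Let $w:=\lfloor k/8\rfloor$ and

$$\pi(j):=(-1)^{j_0}\sum_{i=0}^w(-2)^i\binom{j-j_0}{i}.$$

Then $\pi(j)=(-1)^j$ for $j_0\le j\le j_0+w$. For $0\le j\le k$ we have $|\binom{j-j_0}i|\le2^{k+i}$, and so $1+|\pi(j)|\le4^k$.

Take $S$ from Lemma 4.1(i). The function $A(x)\chi_S(x)\pi(|x|)$ has degree at most $3k/4+h+w<k$, so it is orthogonal to $(-1)^{|x|}$. Therefore

$$\hat A(S)=2^{-k}\sum_xA(x)\chi_S(x)\big(1-(-1)^{|x|}\pi(|x|)\big).$$

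The summands with $j_0\le|x|\le j_0+w$ vanish. Thus some $x^+$ outside this range satisfies $4^k|A(x^+)|\ge6^{-k}\|A\|$. By minimality of $j_0$, we have $|x^+|\ge j_0+w+1>j_0+k/8$, which gives (3). □

## 5. Growth of central indices

To count clustered roots, we use the central index of Wiman–Valiron theory (see [10]). Let $X$ be a finite set. Let $G(x,t)$ be a nonzero polynomial in $t$ whose coefficients are functions on $X$. For $T:X\to\mathbb R$, expand

$$G(x,t)=\sum_jG_j(x)\,(t-T(x))^j .$$

For $r>0$, the *central index* $\nu_G(T,r)$ is the largest $j$ that maximizes $\|G_j\|r^j$. It serves as a substitute for the number of roots within distance $r$ of $T$.

The next theorem shows that the two properties in Proposition 4.2 force the central index to increase when a small neighborhood of $P$ is replaced by a large neighborhood of $0$. Put

$$M_0:=1300\lceil7/a\rceil .$$

**Theorem 5.1.** *Let $a>0$, let $k$ be sufficiently large in terms of $a$, and let $Q=e^{ak}$ and $R\ge Q^{20000}$. Let $\sigma:X\to[-1,1]$ and $P=Q^\sigma$. Suppose that $G=\sum_{j=0}^kA_jt^j\neq0$ has its coefficients in a linear space $V$ of functions on $X$. Put*

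$$M:=\nu_G(P,1/R),\qquad M':=\nu_G(0,R).$$

(i) *If $M\ge1$ and $\|A+PB\|\ge(Q^4/R)\|PB\|$ for all $A,B\in V$, then $M'\ge M+1$.*

(ii) *If $M\ge M_0$ and every nonzero $A\in V$ has points $x^\pm\in X$ satisfying* (3), *then $M'\ge(1+1/1300)M$.*

**Proof.** Write $G=\sum_jC_j(t-P)^j$, so that

$$C_j=\sum_{i\ge j}\binom ijA_iP^{i-j}. \tag{4}$$

With $Z:=kQ$, we have $\binom ijP^{i-j}\le Z^{i-j}$ for $j\le i\le k$. Normalize $G$ so that $\|A_{M'}\|=1$. Then $\|A_i\|\le R^{M'-i}$ for all $i$, and (4) gives $\|C_j-A_j\|\le\frac12R^{M'-j}$. In particular, $\|C_{M'}\|\ge1/2$ and $\|C_M\|\le2R^{M'-M}$. By the definition of $M$,

$$\|C_j\|\le R^{j-M}\|C_M\|\le2R^{j+M'-2M}\quad\text{for all }j. \tag{5}$$

Taking $j=M'$ shows that $M'\ge M$.

(i) Suppose that $M'=M$. By (4) and (5) with $j=M-1$,

$$\|A_{M-1}+MPA_M\|\le\frac2R+\sum_{i>M}Z^{i-M+1}R^{M-i}\le\frac{4Z^2}R<\frac{Q^3}R .$$

Since $\|MPA_M\|\ge1/Q$, this contradicts the hypothesis.

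(ii) Let $p:=\lfloor M/1300\rfloor$, so that $p\ge\lceil7/a\rceil$. It suffices to derive a contradiction from $M'\le M+p$. Put

$$n:=M+2p,\qquad\Lambda:=(2n)^n,\qquad\eta:=Q^{-4n},$$

and let $A_j:=0$ for $j>k$. We have $n\le2602p$ and $n\le2k$. So for large $k$,

$$2\Lambda\le Q^{p/2},\qquad24^k\le Q^{p/2},\qquad R^p\ge Q^{7n}. \tag{6}$$

First, we obtain many approximate linear relations among the functions $A_iP^i$. For $0\le j<M-2p$, (4) and (5) give

$$\Big\|\sum_{i=j}^n\binom ijA_iP^{i-j}\Big\|\le2R^{-p-1}+\sum_{i>n}Z^iR^{M'-i}\le Z^nR^{-p}.$$

Multiplying by $P^j$ and using $Z\le Q^2$ and (6), we get

$$\Big\|\sum_{i=0}^n\binom ijA_iP^i\Big\|\le\eta\qquad(0\le j<M-2p). \tag{7}$$

Next, let $I$ be a set of $4p+1$ consecutive integers in $\{0,\dots,n\}$, and put $\mu_I:=\max_{i\in I}\|A_i\|$. We claim that for all $j\le n$ and $x\in X$,

$$|A_j(x)|P(x)^j\le\Lambda\Big(\mu_I\max_{i\in I}P(x)^i+\eta\Big). \tag{8}$$

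This is clear for $j\in I$. The complement of $I$ has $M-2p$ elements. For $j\notin I$, let $\pi$ be the Lagrange polynomial of degree less than $M-2p$ that equals $1$ at $j$ and $0$ on the rest of this complement. Then $|\pi|\le n^n$ on $\{0,\dots,n\}$. By Newton's interpolation formula, $\pi(i)=\sum_{l<M-2p}\pi_l\binom il$ with $|\pi_l|\le2^ln^n$. So (7) gives

$$\Big\|\sum_{i=0}^n\pi(i)A_iP^i\Big\|\le\Lambda\eta .$$

Only $j$ and the indices in $I$ contribute to this sum, and $|I|n^n\le\Lambda$. This proves (8).

Apply (8) with $j=M'$ at a point where $|A_{M'}|=1$. It gives $Q^{-n}\le\Lambda(\mu_IQ^n+\eta)$. As $2\Lambda\le Q^n$, we conclude that $\mu_I\ge Q^{-3n}$, and hence $\eta\le\mu_IQ^{-n}$. Thus (8) implies

$$|A_j(x)|\le2\Lambda\,\mu_I\max_{i\in I}P(x)^{i-j}. \tag{9}$$

Finally, consider the sets $I_l:=\{80pl,\dots,80pl+4p\}$ for $l=0,\dots,16$. They lie in $\{0,\dots,n\}$. Write $\mu_l:=\mu_{I_l}>0$. Choose $j\in I_l$ with $\|A_j\|=\mu_l$, and let $\sigma_l^\pm$ be the values of $\sigma$ at the points $x^\pm$ given by (3) for $A_j$.

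Apply (9) at these points, taking for $I$ a neighboring set. By (6), for $l\le15$,

$$\mu_l\le\mu_{l+1}Q^{80p\sigma_l^-+5p},\qquad\mu_{l+1}\le\mu_lQ^{-80p\sigma_{l+1}^++5p}.$$

Multiplying the two inequalities yields

$$\sigma_{l+1}^+\le\sigma_l^-+\tfrac18<\sigma_l^+-\tfrac18 .$$

Hence $\sigma_{16}^+<\sigma_0^+-2$. This is impossible, as $\sigma$ takes values in $[-1,1]$. □

## 6. Reduction to one real variable

In this section we encode an integer $t$ by bits so that functions of few bits become, on average, polynomials in $t$ of low degree. The following lemma is due to Sherstov [7, Theorem 4.3], up to constants and normalization. We include a proof for the parameters that we need.

**Lemma 6.1.** *Let $k\ge1$ and $n=64k$. There is $w\in\{0,\dots,2^k-1\}^n$ with the following property. For every integer $\rho$, some probability distribution on*
$$\{y\in\{0,1\}^n: w\cdot y\equiv\rho\pmod{2^k}\}$$
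*gives every polynomial of degree at most $2k$ the same mean as the uniform distribution on $\{0,1\}^n$.*

**Proof.** In this proof, $\chi_S(y):=(-1)^{\sum_{i\in S}y_i}$. Let $\mathcal S$ be the family of subsets of $\{1,\dots,n\}$ of size at most $2k$. Then $|\mathcal S|\le(32e)^{2k}\le2^{13k}$.

Choose $w_0,\dots,w_n$ independently and uniformly modulo $2^k$. For each residue $\rho$, let $Y_\rho:=\{y:w_0+w\cdot y\equiv\rho\}$ and define a matrix indexed by $\mathcal S$:

$$H_\rho(S,S'):=2^{k-n}\sum_{y\in Y_\rho}\chi_S(y)\chi_{S'}(y).$$

The events $y\in Y_\rho$ have probability $2^{-k}$ and are pairwise independent. So the mean of $H_\rho$ is the identity matrix $\mathrm{Id}$, and each entry has variance at most $2^{k-n}$. These variances, summed over all $\rho,S,S'$, total at most $2^{-36k}$.

Hence for some choice of $w_0,\dots,w_n$, all entries of all matrices $H_\rho-\mathrm{Id}$ are at most $2^{-18k}$ in absolute value. Their operator norms on $\ell_1$ are then at most $1/2$. Let $e_\emptyset$ be the unit vector indexed by $\emptyset$. The solution of $H_\rho v=e_\emptyset$ satisfies $\|v-e_\emptyset\|_1\le1$, so the function $2^{k-n}\sum_Sv_S\chi_S$ is nonnegative. Restricted to $Y_\rho$, it has total mass $1$ and gives mean $0$ to every $\chi_S$ with $\emptyset\ne S\in\mathcal S$. The shift $w_0$ only relabels the residues. □

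For a positive integer $g$ and blocks $y^0,\dots,y^g\in\{0,1\}^{64k}$, define

$$L(y):=\sum_{i=0}^{g-1}2^{ki}\,w\cdot y^i-2^{kg}\sum_jy^g_j . \tag{10}$$

The next proposition is a version, with several digits, of the reduction in [7, Section 5].

**Proposition 6.2.** *For the integers $0\le t<2^{kg}$, there are probability distributions $\mathcal D_t$ on $\{y:L(y)=t\}$ with the following property. If $\psi$ depends on at most $k$ bits of each block, then its mean under $\mathcal D_t$ is a polynomial in $t$ of degree at most $k$.*

**Proof.** Draw $y^0,\dots,y^{g-1}$ successively. For $y^i$, use the distribution of Lemma 6.1 with

$$\rho=2^{-ki}\Big(t-\sum_{l<i}2^{kl}w\cdot y^l\Big),$$

which is an integer by induction. Then

$$\kappa:=2^{-kg}\Big(\sum_{i<g}2^{ki}w\cdot y^i-t\Big)$$

is an integer with $-1<\kappa<64k$. Draw $y^g$ uniformly among the vectors with $\kappa$ ones. This ensures $L(y)=t$.

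By linearity, we may assume that $\psi$ is a monomial. A product of $j\le k$ bits of $y^g$ has conditional mean $\binom\kappa j/\binom{64k}j$, a polynomial of degree $j$ in $\kappa$. So averaging over $y^g$ turns $\psi$ into a polynomial in $t$ of degree at most $k$. Its coefficients have degree at most $2k$ in each of $y^0,\dots,y^{g-1}$. Averaging over $y^{g-1},\dots,y^0$, in this order, replaces these coefficients by their uniform means, which do not depend on $t$. □

## 7. Classifiers requiring one particular width

Combining Proposition 6.2 with the growth of central indices, we obtain our main result.

**Theorem 7.1.** *For every $a>0$ there is $c>0$ such that, for all sufficiently large $d$, some $f_d:\{0,1\}^d\to\{-1,1\}$ has the following properties.*

(i) $N_a(f_d)\le d$.

(ii) *For every $\delta\in(0,1]$, every $q\ge1$, and every set $W\subset(0,\infty)$ of $q$ numbers, each at distance at least $\delta$ from $a$,*

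$$N_W(f_d)\ge\frac12\exp\Big(\frac{c\,d}{q\ln(d/\delta)}\Big).$$

**Proof.** All constants in this proof depend only on $a$.

*Construction.* For a large integer $k$, let $Q$ and $P$ be as in (2), and put

$$m:=M_0+\Big\lceil\frac{\ln k}{\ln(1+1/1300)}\Big\rceil,\qquad R_i:=\begin{cases}Q^{20000m},&1\le i\le M_0,\\ Q^{20000},&M_0<i\le m.\end{cases}$$

Define $r_0:=2$, $c_i:=r_{i-1}R_i$, and $r_i:=c_iR_i$. For $x=(x^1,\dots,x^m)\in X:=(\{-1,1\}^k)^m$, let

$$T_i(x):=\sum_{l=i+1}^mc_lP(x^l),\qquad 0\le i\le m.$$

Then $0<T_0\le r_m$ and $\ln r_m=O(km)$. Put $g:=\lceil k^{-1}\log_2(r_m+2)\rceil=O(m)$, and let $L$ be given by (10).

Represent each bit of $y$ as $(1-z_1\cdots z_{10})/2$, using a separate group of ten $\pm1$-valued variables for each bit. This defines a map $z\mapsto y(z)$. Set

$$f_d:=\operatorname{sgn}\big(L(y(z))-T_0(x)\big). \tag{11}$$

Give each variable in $x$ and $z$ a *partner* variable, on which $f_d$ does not depend. The total number of variables is $O(k\ln k)$. Take $k:=\lfloor d/(C\ln d)\rfloor$ with a sufficiently large constant $C$, and add further irrelevant variables to reach dimension $d$. Note that $km=\Omega(d)$.

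*Proof of* (i). Divide the units with parameter $a$ by the positive unit centered at $(-1,\dots,-1)$. By (1), the quotients are exactly the functions $\exp(a\sum_{v\in S}v)$, where $S$ ranges over all sets of input variables. Each $P(x^l)$ is one such function. Each bit of $y(z)$, being a function of ten variables, is a linear combination of at most $2^{10}$ of them. So a positive function times the argument of sgn in (11) is a combination of at most

$$m+2^{10}\cdot64k(g+1)=O(k\ln k)$$

units. This number is at most $d$ when $C$ is large.

*Proof of* (ii). Put

$$\gamma:=\tanh(\min\{a,\delta\}),\qquad\ell:=\min\Big\{k,\Big\lfloor\frac{akm}{\ln(6/\gamma)}\Big\rfloor\Big\}.$$

Then

$$(\gamma/6)^\ell\ge Q^{-m}\qquad\text{and}\qquad\ell+1=\Omega\big(d/\ln(d/\delta)\big). \tag{12}$$

The function $f_d$ is not constant, so $N_W(f_d)\ge1$. By choosing $c$ small, we may therefore assume that $\ell$ exceeds any prescribed constant. It suffices to show that

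$$s:=N_W(f_d)+1>e^{\ell/(30q)}.$$

Suppose otherwise, and fix a network for $f_d$ with $s$ terms, one of which is the bias.

*Step 1: restriction of the network.* Fix the padding variables. Set each partner equal either to its original variable or to the negative of that variable, using independent fair coin tosses. By (1), each term becomes a multiple of an exponential of a linear form in $(x,z)$. All coefficients of these forms lie in

$$\Theta:=\{0\}\cup W\cup(-W).$$

For each unit, the coefficients vanish independently with probability $1/2$. For the bias, they all vanish.

Call a bit of $y$ *active* for a term if all ten corresponding coefficients are nonzero. We claim that the tosses can be chosen so that every term has

- (a) at most $k$ active bits in each block of $y$;
- (b) at least $k/4$ zero coefficients in each block $x^i$;
- (c) at least $\ell/4$ zero coefficients among the first $\ell$ coordinates of each block $x^i$ with $i\le M_0$.

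For one term and one block, (a) fails with probability at most $\binom{64k}k2^{-10k}\le4^{-k}$. By the Chernoff–Hoeffding Bound, the total probability of failure is at most

$$s\big((g+1)4^{-k}+me^{-k/8}+M_0e^{-\ell/8}\big).$$

This is less than $1$, since $s\le e^{\ell/30}$, $\ell\le k$, and $\ell$ is large. Fix tosses satisfying (a)–(c).

*Step 2: averaging.* Draw $y$ from $\mathcal D_t$, and then draw $z$ uniformly subject to $y(z)=y$. The conditional mean of a term, given $y$, does not depend on its inactive bits. Indeed, an inactive bit can be changed by flipping a variable whose coefficient is zero.

By (a) and Proposition 6.2, the mean output of the network before the sign is taken has the form

$$F(x,t)=\sum_{j=1}^s\pi_j(t)\,e^{\lambda_j\cdot x},\qquad\deg\pi_j\le k. \tag{13}$$

For integers $0\le t<2^{kg}$, (11) gives $F(x,t)<0$ when $t<T_0(x)$, and $F(x,t)\ge0$ otherwise. So $F\neq0$, and each polynomial $F(x,\cdot)$ has a real root within distance $1$ of $T_0(x)$. Writing $F=\sum_jF_j(t-T_0)^j$, we obtain

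$$\|F_0\|\le\sum_{j\ge1}\|F_j\|\le\max_{j\ge1}2^j\|F_j\|.$$

Thus the central indices $\nu_i:=\nu_F(T_i,r_i)$ satisfy $\nu_0\ge1$.

*Step 3: passage through the scales.* For $1\le i\le m$, let $G(x,t):=F(x,T_i(x)+c_it)$. Regard $P=P(x^i)$ and $\sigma=\sigma(x^i)$ as functions on $X$. Since $T_{i-1}=T_i+c_iP$,

$$\nu_G(P,1/R_i)=\nu_{i-1},\qquad\nu_G(0,R_i)=\nu_i .$$

Let $\lambda_j^i$ denote the $i$th block of $\lambda_j$. Let $V$ be the space of functions on $X$ that lie in the span of $e^{\lambda_1^i\cdot x^i},\dots,e^{\lambda_s^i\cdot x^i}$ whenever all blocks other than $x^i$ are fixed. As $T_i$ does not depend on $x^i$, (13) shows that the coefficients of $G$ belong to $V$. Moreover,

$$h=|\Theta|\ln s\le3q\cdot\frac{\ell}{30q}=\frac\ell{10}.$$

Let $0\ne A\in V$, and fix the other blocks at a point where $\|A\|$ is attained. By (b), the restriction of $A$ is an $(s,\Theta)$-sum of degree at most $3k/4$. So Proposition 4.2(ii) provides points satisfying (3).

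Now let $i\le M_0$ and $A,B\in V$. Fix all variables except the first $\ell$ coordinates of $x^i$ at a point where $\|PB\|$ is attained. By (c), the restriction of $A$ has degree at most $3\ell/4$. By the assumption on $W$, we have $|a+\theta|\ge\min\{a,\delta\}$ for all $\theta\in\Theta$. Proposition 4.2(i) in dimension $\ell$, together with (12), gives

$$\|A+PB\|\ge Q^{-m}\|PB\|\ge(Q^4/R_i)\|PB\|.$$

Consequently, Theorem 5.1(i) applies successively for $i=1,\dots,M_0$ and yields $\nu_{M_0}>M_0$. Theorem 5.1(ii) then applies for $i=M_0+1,\dots,m$ and yields

$$\nu_m\ge(1+1/1300)^{m-M_0}\,\nu_{M_0}>k .$$

But $F$ has degree at most $k$ in $t$. This contradiction proves (ii). □

The constant $c$ does not depend on $W$. So the competing widths may vary with $d$ and may be arbitrarily large or small. The case $q=1$ answers the question posed in the Introduction.

**Corollary 7.2.** *The classifiers $f_d$ satisfy $N_a(f_d)\le d$, whereas*

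$$\min_{|b-a|\ge d^{-2}}N_b(f_d)=2^{\Omega(d/\ln d)},\qquad\min_{|b-a|\ge e^{-\sqrt d}}N_b(f_d)=2^{\Omega(\sqrt d)} .$$

For example, take $b=a+d^{-2}$. By Proposition 3.1, the variations of any real function with respect to $K_d^a$ and $K_d^b$ agree within a factor $1+O(1/d)$. Yet passing from $a$ to $b$ raises the model complexity of $f_d$ from linear to nearly exponential.

Together, Theorem 7.1 and Proposition 3.2 determine how much can be gained by mixing widths.

**Corollary 7.3.** *There is $c'>0$, depending only on $a$, such that for large $d$ and every set $W$ of $q$ positive numbers at distance at least $d^{-2}$ from $a$,*

$$\frac{c'd}{q\ln d}-1\le\ln N_W(f_d)\le\frac dq\ln(eq)+\ln(qd).$$

In particular, $\Omega(d/\ln^2d)$ such widths are necessary to replace one missing width with polynomial overhead, and any $d$ widths are sufficient.

Our last corollary restates the separation for polynomial threshold functions. In each two-point domain, the smaller value encodes the bit $0$.

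**Corollary 7.4.** *For every $\beta>1$, there are Boolean functions that are signs of multilinear polynomials with at most $d$ monomials on $\{1,\beta\}^d$, but that require $2^{\Omega(d/\ln d)}$ multilinear monomials on $\{1,\beta'\}^d$ for every fixed $\beta'>1$ with $\beta'\neq\beta$. The same lower bound holds on $\{0,1\}^d$.*

**Proof.** For $x,u\in\{0,1\}^d$, the quotient $\varphi_{b,u}(x)/\varphi_{b,0}(x)$ is a positive multiple of $\prod_{i:u_i=1}e^{2bx_i}$. So networks without bias correspond, term by term, to multilinear polynomials on $\{1,e^{2b}\}^d$. Apply Theorem 7.1 with $a=\frac12\ln\beta$, noting that the network in part (i) has no bias.

A sign representation on $\{0,1\}^d$ can be made nowhere zero by adding a small positive constant. It then remains valid on $\{\varepsilon,1\}^d$ for all small $\varepsilon>0$. Rescaling gives a representation on $\{1,1/\varepsilon\}^d$, to which Theorem 7.1(ii) applies with $\delta=1$. □

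## 8. Discussion

The lower bounds for parity in [1,2] are the same for all widths. We have shown that, in general, model complexity can depend on the width almost as strongly as the trivial bound $2^d$ allows. Every width has a classification task that it handles with linearly many units and that is intractable for all other fixed widths. Thus neither wider nor narrower Gaussians are uniformly more economical. Variational norms cannot detect this effect, as they change little under small perturbations of the width.

The restriction of centers to the points being classified is essential. On the Boolean cube, a Gaussian with a free center is a multiple of $e^{v\cdot x}$, and every $v\in\mathbb R^d$ can be obtained with every width. With free centers, the width therefore has no influence on the number of units.

Our result concerns exact classification in the worst case. The networks for $f_d$ have output weights of exponentially different sizes, and we make no claim about typical data. The construction is explicit except for the vector $w$ in Lemma 6.1.

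Two questions remain open. The first is whether the factor $\ln d$ in the exponent can be removed. It arises because each of the $O(\ln d)$ scales uses its own block of variables. The second is whether a comparable gap survives when a small constant fraction of the cube may be misclassified.
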